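# EXACT SPECTRAL RADIUS CONDITIONS FOR LINEAR COMPLEMENTARITY PROBLEMS WITH A FUNCTION OF A NONNEGATIVE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a nonconstant real power series with $f(0)=1$, and let $X$ range over the nonnegative matrices, of all orders, with spectral radius less than $r$, where $r$ does not exceed the radius of convergence of $f$. It is shown that two numbers $\lambda$ and $\mu$, given explicitly by the coefficients of $f$, govern the linear complementarity problem with matrix $f(X)$. For every such $X$ the problem is solvable as a linear program, with one objective for all feasible right-hand sides, if and only if $r\le\lambda$. For every such $X$ it has a unique solution for all right-hand sides if and only if $r\le\mu$. If the coefficients are rational and computable in polynomial time, approximate solutions can be found in polynomial time when $r<\mu$. If in addition $f$ is entire with nonnegative coefficients, finding them is PPAD-complete when $r>\mu$. For $e^X$ the two numbers are $1$ and $\pi/2$, and for $(I+X)^2$ they are $1/2$ and $4^{-1/5}$.

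## 1. INTRODUCTION

We are concerned with the linear complementarity problem

$$w=Mx+q\ge0,\qquad x\ge0,\qquad x^Tw=0 \tag{1}$$

and the linear program

$$\text{minimize } p^Tx\quad\text{subject to}\quad Mx+q\ge0,\ x\ge0 \tag{2}$$

when $M=f(X)$, where $X$ is a nonnegative square matrix and

$$f(z)=1+a_1z+a_2z^2+\cdots$$

is a nonconstant real power series with radius of convergence $\bar\rho>0$. Call $p$ a *cost vector* for $M$ if, for each $q$ for which (2) is feasible, (2) is solvable and all its solutions solve (1).

Mangasarian [10; 11, Theorem 2] proved that if

$$MZ_1=Z_2,\qquad y^TZ_1+\tilde y^TZ_2>0,\qquad y,\tilde y\ge0, \tag{3}$$

where $Z_1,Z_2$ have nonpositive off-diagonal elements, then $y+M^T\tilde y$ is a cost vector. Such an $M$ is now called a hidden Z-matrix [4,5,12]. In [11, Theorem 4(f),(g)] this was applied to $f(X)$ with $1\ge a_1\ge a_2\ge\dots\ge0$, and to $e^X$, $\cosh X$ and $I+\sinh X$, always under the assumption $\rho(X)<1$.

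The question taken up here is how large $\rho(X)$ may be for a given $f$, and what becomes of (1) once the linear program fails. We attach two numbers $\lambda$ and $\mu$ to $f$, and consider bounds on $\rho(X)$ that are to hold for all orders.

- The exact bound for the existence of a cost vector is $\lambda$ (Theorem 1).
- The exact bound for unique solvability is $\mu$, and below it an explicit iteration converges (Theorem 2).
- For entire $f$ with nonnegative, efficiently computable rational coefficients, $\mu$ also separates polynomial time from PPAD-completeness (Theorem 3).

In particular, the problem with $M=e^X$ is a linear program for $\rho(X)<1$. It can be solved to any accuracy in polynomial time under any fixed bound on $\rho(X)$ below $\pi/2$, and is PPAD-complete under any fixed bound above $\pi/2$. We also find that the bound $1$ of [11] can be raised to $\sqrt2$ for $\cosh X$, and must be lowered to $\log(1+\sqrt2)$ for $I+\sinh X$.

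The earlier results on these matrices that we know of are sufficient conditions. For instance, Wu and Margaliot [20, Theorem 2] record that $e^X$ is a P-matrix for $X\ge0$, $\rho(X)<1$. Functions preserving nonnegativity were characterized in [2], and functions preserving M-matrices and related classes are treated in [9]. Papadimitriou and Peng [16, Theorem 5.1] proved PPAD-hardness for a network game which is problem (1) with $M=I+X$ and $X$ an adjacency matrix, with no restriction on $\rho(X)$. The agreement of a uniqueness threshold with a computational threshold has a well known precedent in the work of Weitz [19] and Sly [18] on counting independent sets.

Section 2 defines $\lambda$ and $\mu$ and collects the lemmas. Section 3 contains the three main theorems. In Section 4 the two numbers are computed for several functions and listed in Table 1. Section 5 gives three small examples.

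Our notation is as follows. Inequalities, absolute values, minima and positive parts $(\cdot)_+$ are taken elementwise. The vector of ones is $e$, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. The set of square matrices $X\ge0$ of all orders with spectral radius $\rho(X)<r$ is $N(r)$. We put $a_0=1$, and $a_k=0$ for $k<0$. The cyclic shift $C_n$ has indices $0,\dots,n-1$ and ones in the positions $(i,j)$ with $i\equiv j+1\pmod n$. The principal submatrix of $M$ on an index set $\alpha$ is $M_{\alpha\alpha}$. A P-matrix is a matrix with positive principal minors. It remains one when a nonnegative diagonal matrix is added, and (1) has a unique solution for every $q$ exactly when $M$ is a P-matrix [5]. Finally, (1) is equivalent to the vanishing of

$$\min(x,\,Mx+q)=x-\big(-q-(M-I)x\big)_+ .$$

## 2. PRELIMINARIES

We first write $f$ as a quotient of two series that are complementary to each other. For a related canonical form of P-matrices see [13].

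**Lemma 1** There is exactly one pair of power series $g=\sum_{k\ge1}g_kz^k$, $h=\sum_{k\ge1}h_kz^k$ such that

$$f\cdot(1-h)=1-g,\qquad g_k\ge0,\quad h_k\ge0,\quad g_kh_k=0. \tag{4}$$

**Proof** The coefficient of $z^k$ in (4) gives $h_k-g_k=a_k-\sum_{j=1}^{k-1}h_ja_{k-j}$. Thus $h_k$ and $g_k$ are the positive and negative parts of a number determined by $h_1,\dots,h_{k-1}$. $\square$

Allowing $h(t)=\infty$, define

$$\lambda=\sup\{t:\ 0\le t<\bar\rho,\ h(t)<1\}. \tag{5}$$

If $A(z)=\sum_{k\ge1}|a_k|z^k$, then $h$ is majorized coefficientwise by $A/(1-A)$, so $\lambda>0$.

**Lemma 2** If $\lambda<\bar\rho$, then $f(\lambda)>0$.

**Proof** By scaling $z$ we may take $\lambda=1<\bar\rho$. Then $h(1)\le1$, so $f$, $h$ and $g$ converge absolutely for $|z|\le1$.

Suppose that $f(z_0)=0$ for some $z_0\in(0,1]$. Then $g(z_0)=1$. The series $\varphi=f/(1-z/z_0)=\sum\varphi_jz^j$ converges for $|z|<\bar\rho$. The coefficient of $z^k$ in

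$$\varphi\cdot(1-h)=\frac{1-g}{1-z/z_0}$$

is $z_0^{-k}\big(1-\sum_{j\le k}g_jz_0^j\big)\ge0$, and the constant term is $1$. Hence $\varphi(1)(1-h(1))\ge1$, which gives $h(1)<1$ and $\varphi(1)>0$. The signs of the coefficients also give

$$\sum_{i+j=k}h_i\varphi_j\le\varphi_k\qquad(k\ge0). \tag{6}$$

Choose $s\in(1,\bar\rho)$ with $\sum_j|\varphi_j|(s^j-1)\le\varphi(1)/2$. For $L>1$ put $\omega_k=\min(s^k,L)$. Since $1\le\omega_{i+j}/\omega_i\le s^j$, we have $\sum_j\varphi_j\omega_{i+j}\ge\varphi(1)\omega_i/2$. Multiplying (6) by $\omega_k$ and summing gives

$$\frac{\varphi(1)}2\sum_ih_i\omega_i\le\sum_k|\varphi_k|s^k .$$

Letting $L\to\infty$ shows that $h(s)<\infty$. Thus $h$ is continuous at $1$, and $h(t)<1$ for some $t\in(1,s)$, contrary to (5). So $f$ has no zero in $[0,1]$, and $f(1)>0$. $\square$

The next lemma is a form of the geometric description of hidden Z-matrices that are P-matrices, due to Morris and Lawrence [14]. We give a proof because we do not assume that $M$ is a P-matrix.

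**Lemma 3** Let $Me>0$ and let $p$ be a cost vector for $M$. Then every $M_{\alpha\alpha}$ is nonsingular. If $j\notin\alpha$ and $x$ is defined by

$$x_j=1,\qquad x_i=0\ \ (i\notin\alpha\cup\{j\}),\qquad (Mx)_i=0\ \ (i\in\alpha), \tag{7}$$

then $p^Tx>0$. In particular $p>0$.

**Proof** Let $M$ have order $n$. Every $q$ is feasible, so the dual feasible set $\{y\ge0:\ v=p-M^Ty\ge0\}$ is nonempty. It is bounded because $y^TMe\le p^Te$.

Let $y$ be a vertex of this set. It is the only dual solution for all $q$ in some nonempty open set. Choose such a $q$ that lies in no proper subspace spanned by columns of $I$ and $M$. By strict complementarity [8], (2) has a solution $x$ with $x+v>0$ and $w+y>0$. Since $x$ solves (1), at most one member of each pair $x_i,w_i$ is positive. Since $q=w-Mx$, at least $n$ of these $2n$ numbers are positive. So exactly one of $x_i,w_i$ is positive, and hence exactly one of $y_i,v_i$ is positive, for each $i$.

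Thus exactly $n$ constraints are active at $y$, and they are independent. If $\alpha$ is the support of $y$, this says that $M_{\alpha\alpha}$ is nonsingular. Releasing the active constraint with index $i$ produces a bounded edge, and the support of its other end differs from $\alpha$ in $i$ alone. Therefore every $\alpha$ is the support of a vertex. At that vertex, (7) gives $p^Tx=v^Tx+y^TMx=v_j>0$. The last assertion is the case $\alpha=\emptyset$. $\square$

We turn to the second number. For a set $\alpha\subset\{0,\dots,k\}$ containing $0$ and $k$, let

$$\gamma(\alpha)=\sum(-1)^l\,a_{i_1-i_0}\,a_{i_2-i_1}\cdots a_{i_l-i_{l-1}}, \tag{8}$$

where the sum is over all chains $0=i_0<i_1<\dots<i_l=k$ in $\alpha$, and $\gamma(\{0\})=1$. This is the $(k,0)$ element of the inverse of the triangular matrix $(a_{i-j})_{i,j\in\alpha}$. Define

$$\beta_k=\max_\alpha|\gamma(\alpha)|,\qquad B(z)=\sum_{k\ge0}\beta_kz^k,\qquad \mu=\text{radius of convergence of }B. \tag{9}$$

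Since $\beta_k\ge|a_k|$ and $B$ is majorized by $1/(1-A)$, we have $0<\mu\le\bar\rho$.

**Lemma 4** Let $X\ge0$, let $D_1,D_2,\dots$ be diagonal matrices with elements in $[0,1]$, and let

$$U_0=I,\qquad U_k=-D_k\sum_{j=1}^ka_jX^jU_{k-j}.$$

Then $|U_k|\le\beta_kX^k$. If $\rho(X)<\mu$ and all $D_k$ equal $D$, then

$$\big(I+D(f(X)-I)\big)^{-1}=\sum_{k\ge0}U_k,\qquad \Big|\sum_{k\ge0}U_k\Big|\le B(X). \tag{10}$$

**Proof** Define polynomials $u_k(d_1,\dots,d_k)$ by $u_0=1$ and $u_k=-d_k\sum_{j=1}^ka_ju_{k-j}$. Induction on $k$ gives

$$(U_k)_{i_ki_0}=\sum_{i_1,\dots,i_{k-1}}X_{i_ki_{k-1}}\cdots X_{i_1i_0}\;u_k\big((D_1)_{i_1i_1},\dots,(D_k)_{i_ki_k}\big). \tag{11}$$

The polynomial $u_k$ is affine in each variable separately, so $|u_k|$ attains its maximum over $[0,1]^k$ at a vertex. At a vertex, $u_k=0$ if $d_k=0$, and otherwise $u_k=\gamma(\{0\}\cup\{i:d_i=1\})$. Hence $|U_k|\le\beta_kX^k$.

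If $\rho(X)<\mu$, the series $U=\sum U_k$ and $f(X)$ converge absolutely. Summing the recursion gives $U=I-D(f(X)-I)U$. $\square$

We shall also need a bounded degree version of the hardness result of [16].

**Lemma 5** The following problem is PPAD-hard. Given a directed multigraph with at most ten arcs entering each node, and rational numbers $b_v\in[0,1]$, find $y\ge0$ such that

$$\Big|\,y_v-\Big(b_v-\sum_{u\to v}y_u\Big)_+\Big|\le0.01\qquad\text{for all nodes }v. \tag{12}$$

**Proof** The problem PURE-CIRCUIT is PPAD-complete [6, Theorem 2.1]. It asks for values in $\{0,1,\bot\}$ on a set of nodes, each of which is an output of exactly one gate, subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

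Read $y_v\le0.2$ as $0$, $y_v\ge0.8$ as $1$, and other values as $\bot$. A *test* from $u$ to $v$ at level $\tau$ consists of a new node $u'$ with $b_{u'}=\tau$, one arc $u\to u'$, ten arcs $u'\to v$, and $b_v=1$. By (12), $y_u\ge\tau$ implies $y_v\ge0.89$, and $y_u\le\tau-0.11$ implies $y_v\le0.01$.

A PURIFY gate is realized by tests from its input to its two outputs at levels $0.4$ and $0.6$. For a NOR gate, add a node with $b=1$ and one arc from each input. Its value is at least $0.59$ if both inputs read $0$, and at most $0.21$ if either reads $1$. Join it to the output by a test at level $0.5$. $\square$

## 3. PRINCIPAL RESULTS

**Theorem 1** Let $0<r\le\bar\rho$. The following are equivalent.

(a) $f(X)$ has a cost vector for every $X\in N(r)$.

(b) $f(X)$ is a hidden Z-matrix for every $X\in N(r)$.

(c) $r\le\lambda$.

If $X\ge0$ and $\rho(X)<t<\lambda$, then $p=(tI-X^T)^{-1}e$ is a cost vector for $f(X)$.

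**Proof** Let $\rho(X)<t<\lambda$ and take $p$ as stated. Then $p>0$ and $p^TX\le tp^T$. The series $h$, and hence $g$, converges at $t$. Put $Z_1=I-h(X)$ and $Z_2=I-g(X)$. By (4), $f(X)Z_1=Z_2$, and $p^TZ_1\ge(1-h(t))p^T>0$. So (3) holds with $y=p$ and $\tilde y=0$. This proves the last assertion and that (c) implies (b). That (b) implies (a) is the theorem of Mangasarian quoted above.

Now assume (a) and suppose that $\lambda<r$. By Lemma 2 there is a $t\in(\lambda,r)$ with $f(t)>0$. By (5), $h(t)>1$, so $\sum_{i=1}^mh_it^i>1$ for some $m$. Let $\alpha=\{i:\ 1\le i\le m,\ h_i>0\}$.

For $n>m$ put $M=f(tC_n)$. Then $Me=f(t)e>0$. Since $M$ is circulant, every cyclic shift of a cost vector is a cost vector. Apply Lemma 3 with $j=0$ to the $n$ shifts of one cost vector and add the inequalities. This shows that the vector $x$ of (7) satisfies

$$e^Tx>0. \tag{13}$$

As $n\to\infty$, $M_{ij}\to a_{i-j}t^{i-j}$ for $0\le i,j\le m$. The equations (7) therefore tend to a triangular system with unit diagonal. Its solution is $x_0=1$, $x_i=-h_it^i$ for $i\in\alpha$, because the coefficient of $z^i$ in $f\cdot(1-h)$ is $-g_i=0$ for $i\in\alpha$. Hence $e^Tx\to1-\sum_{i=1}^mh_it^i<0$, which contradicts (13). $\square$

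**Remark 1** For finite $r$, condition (c) is the same as $h(r)\le1$. So the series with $\bar\rho\ge1$ for which the assumption $\rho(X)<1$ of [11] suffices are exactly those with $\sum h_k\le1$. If $1=a_1\ge a_2\ge\dots\ge0$, then $h=z$, and the bound of [11, Theorem 4(f)] cannot be improved.

**Theorem 2** Let $0<r\le\bar\rho$. Then $f(X)$ is a P-matrix for every $X\in N(r)$ if and only if $r\le\mu$. Moreover

$$\beta_k\mu^k\le4\qquad(k\ge0). \tag{14}$$

If $X\in N(\mu)$, the solution $x(q)$ of (1) with $M=f(X)$ satisfies

$$|x(q)-x(q')|\le B(X)\,|q-q'|, \tag{15}$$

and the iterates

$$x^{(k)}=\Big(-q-\sum_{j=1}^ka_jX^jx^{(k-j)}\Big)_+,\qquad k=0,1,2,\dots, \tag{16}$$

satisfy

$$|x^{(k)}-x(q)|\le\sum_{j>k}\beta_jX^j(-q)_+ . \tag{17}$$

**Proof** Let $X\in N(\mu)$. By Lemma 4, $\det(I+D(M-I))$ does not vanish for any diagonal $D$ with elements in $[0,1]$. It equals $1$ at $D=0$, so it is always positive. Its values at the matrices $D$ of zeros and ones are the principal minors of $M$. So $M$ is a P-matrix.

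For any vectors $y,y'$ we have $y_+-y'_+=D(y-y')$ for some such $D$. Applied to the equation $x=(-q-(M-I)x)_+$, this gives

$$\big(I+D(M-I)\big)\big(x(q)-x(q')\big)=-D(q-q'),$$

and (15) follows from (10).

Similarly, put $\delta^{(0)}=x^{(0)}=(-q)_+$ and $\delta^{(k)}=x^{(k)}-x^{(k-1)}$. Then $\delta^{(k)}=-D_k\sum_{j=1}^ka_jX^j\delta^{(k-j)}$ for suitable $D_k$. So $\delta^{(k)}=U_k(-q)_+$, and $|\delta^{(k)}|\le\beta_kX^k(-q)_+$ by Lemma 4. The iterates converge, and their limit solves (1) by dominated convergence in (16). This proves (17).

Conversely, suppose that $f(X)$ is a P-matrix for every $X\in N(r)$. We may assume $r$ finite. Fix $k\ge1$ and a set $\alpha$ as in (8). Let $\alpha'=\alpha\setminus\{k\}$ and $H(z)=f(zC_k)_{\alpha'\alpha'}$, and let $e_0$ be the unit vector with index $0$. We claim that

$$H(z)+\tau e_0e_0^T\ \text{ is nonsingular for all complex }|z|<r\text{ and all }\tau\ge0. \tag{18}$$

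Choose $s$ with $|z|<s<r$. For large $n$, the point $z/s$ is a convex combination $\sum c_j\zeta^j$ of the powers of $\zeta=e^{2\pi i/n}$. The matrix $Y=s\sum c_jC_n^j$ is nonnegative, has spectral radius $s$, and has an eigenvector $y$ with eigenvalue $z$. Then $X=Y\otimes C_k$ lies in $N(r)$, and $f(X)(y\otimes v)=y\otimes f(zC_k)v$ for every $v$. A null vector $v$ in (18), extended by zeros, would therefore give a null vector $y\otimes v$ of a principal submatrix of the P-matrix $f(X)+\tau I\otimes e_0e_0^T$. This proves (18).

It follows that $F(z)=(H(z)^{-1})_{00}$ is analytic for $|z|<r$, with $F(0)=1$, and that $1+\tau F(z)\ne0$ for $\tau\ge0$. So $F$ takes no negative real value. By the open mapping theorem it does not vanish either. Hence, with the principal square root,

$$\Phi=\frac{\sqrt F-1}{\sqrt F+1}$$

is analytic and bounded by $1$ for $|z|<r$.

For small $z>0$ apply (10) and (11) to $X=zC_k$, with $D$ the indicator of $\alpha'$. The $(0,0)$ element of the inverse in (10) is $F(z)$. The cycle has no closed walk of length between $1$ and $k-1$, and exactly one of length $k$ starting at $0$. Therefore

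$$F(z)=1+\gamma(\alpha)z^k+O(z^{k+1}),\qquad \Phi(z)=\tfrac14\gamma(\alpha)z^k+O(z^{k+1}).$$

Cauchy's estimate gives $|\gamma(\alpha)|r^k\le4$. Thus $\beta_kr^k\le4$ for all $k$, and $r\le\mu$. By the first part of the proof this applies to every finite $r\le\mu$. Since $f$ is not constant, $\mu$ is finite and (14) holds. $\square$

**Remark 2** The idea of deducing decay from the absence of complex zeros, by way of a bounded analytic function, is known in statistical mechanics [17].

For a fixed $f$ and a fixed rational $r$ with $0<r\le\bar\rho$, consider the following problem.

> $\mathrm{LCP}(f,r)$: Given rational $X\in N(r)$, $q$ and $\varepsilon>0$, all written in binary, find a rational $x\ge0$ with $\|\min(x,\,f(X)x+q)\|\le\varepsilon$.

**Theorem 3** Let the $a_k$ be rational and computable in time polynomial in $k$.

(a) If $r<\mu$, then $\mathrm{LCP}(f,r)$ is solvable in polynomial time.

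(b) If $r>\mu$, $f$ is entire and all $a_k\ge0$, then $\mathrm{LCP}(f,r)$ is PPAD-complete. It is PPAD-hard even for a fixed $\varepsilon$ depending only on $f$ and $r$.

**Proof** (a) The matrix $W=(I-X/r)^{-1}=\sum_k(X/r)^k$ is rational and of polynomial size, and $X^k\le r^kW$. By (14), $\beta_kX^k\le4(r/\mu)^kW$. Hence $\|f(X)\|\le\|B(X)\|$ is at most exponential in the input length. By (17), polynomially many steps of (16) give the required accuracy.

These steps can be carried out exactly. Let $d$ be the product of common denominators of $X$ and of $a_1,\dots,a_k$. For $i\le k$, the vector $d^ix^{(i)}$ becomes integral on multiplication by a common denominator of $q$. Also $0\le x^{(i)}\le B(X)(-q)_+$.

(b) For membership in PPAD, note that $a_kr^k=O(2^{-k})$. Polynomially many terms of $f(X)$ therefore give a rational $\tilde M\ge I$ with $\|M-\tilde M\|\,\|q\|\le\varepsilon$. The piecewise linear map $x\mapsto(-q-(\tilde M-I)x)_+$ takes the box $0\le x\le(-q)_+$ into itself, and its fixed points solve $\mathrm{LCP}(f,r)$. Finding a fixed point of such a map is in PPAD [7].

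For hardness we reduce from the problem of Lemma 5. Each arc will be replaced by a long path. A large coefficient $\beta_k$ makes parts of the path amplify a signal, and this pays for weak links that isolate the parts from one another.

*Step 1: constants.* Put $\theta=10^{-5}$ and fix a rational $t\in(\mu,r)$. Since $f$ is entire and not constant, $\Lambda=\max_ja_jR^j$ is attained for each $R>0$ and tends to infinity with $R$. Fix $R$ and $m\ge1$ such that

$$t/R\le\theta,\qquad \Lambda=a_mR^m\ge10/\theta .$$

Since $t>\mu$, the sequence $\beta_jt^j$ is unbounded. Fix $k\ge1$ such that

$$G:=\beta_kt^k=\max_{0\le j\le k}\beta_jt^j,\qquad G^2\ge10/(a_mt^m)^3 . \tag{19}$$

In particular $G\ge1$. Fix $\alpha\subset\{0,\dots,k\}$ with $|\gamma(\alpha)|=\beta_k$.

Let $J$ be the lower shift of order $k+1$, and let $T=f(tJ)=(a_{i-j}t^{i-j})$. Put $\eta_i=-t^i\gamma(\alpha\cap\{0,\dots,i\})/G$ for $i\in\alpha$, and $\eta_i=0$ otherwise. Then

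$$\|\eta\|=1,\qquad\sigma:=\eta_k=\pm1,\qquad(T\eta)_i=-(e_0)_i/G\quad(i\in\alpha). \tag{20}$$

*Step 2: the matrix $X$.* Call the nodes of the given multigraph *terminals*. Replace each arc $u\to v$ by a new directed path from $u$ to $v$ consisting, in order, of

$$\text{a link, a first block, a link, a second block, a link.}$$

A *block* has nodes $0,\dots,k$ and $k$ edges of weight $t$. A *link* has $m$ edges, all but one of weight $1$. The remaining weight is $1/(a_mG)$ if the link ends in a block, and $1/a_m$ if it ends at a terminal. Let $X_{ij}$ be the weight of the edge from $j$ to $i$, or $0$ if there is none.

Each path has length $L=3m+2k$, and the product of its weights is $\Pi=t^{2k}/(a_m^3G^2)$. An eigenvector $y$ of $X$ with eigenvalue $\zeta\neq0$ is determined by its values at the terminals, and there $\zeta^Ly_v=\Pi\sum_{u\to v}y_u$. Hence $\rho(X)^L\le10\Pi\le t^L$ by (19), and $X\in N(r)$. Also $\|X\|$ is bounded independently of the multigraph, so $\|M\|\le K$ for a constant $K$.

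*Step 3: the matrix $M$.* Call a node *live* if it is a terminal or a block node whose position is in $\alpha$. The element $M_{ij}$ is the sum, over all walks from $j$ to $i$, of $a_l$ times the product of the weights, where $l$ is the length of the walk. A walk between live nodes is a succession of *pieces*, each a whole link or a block edge.

On the live nodes write $M=M^0+E$, where $M^0$ collects the walks that contain no link or consist of a single link. Then $M^0$ equals $T_{\alpha\alpha}$ within each block and $1$ on the diagonal at each terminal. Its only other nonzero elements are $1/G$ across each link into a block and $1$ across each link into a terminal.

To bound $E\ge0$, give a piece of length $l$ a *reduced weight* equal to $R^{-l}$ times the product of its weights. This is $t/R$ for a block edge, $1/(\Lambda G)$ for a link into a block, and $1/\Lambda$ for a link into a terminal. The reduced weights of the pieces ending at any one node add up to at most $\theta$. Since $a_l\le\Lambda R^{-l}$, a walk contributes at most $\Lambda$ times the product of its reduced weights.

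A walk counted in $E$ that ends at a terminal ends with one of at most ten links, preceded by at least one piece. One that ends at node $i$ of a block ends with the link into that block and $i$ block edges, preceded by at least one piece if $i=0$. Summing geometric series gives

$$\sum_jE_{vj}\le\frac{10\,\theta}{1-\theta}\le11\theta\qquad\text{for each terminal }v, \tag{21}$$

$$\sum_{i\text{ in a block}}\ \sum_jE_{ij}\le\frac1G\Big(\frac\theta{1-\theta}+\frac\theta{(1-\theta)^2}\Big)\le\frac{3\theta}G\qquad\text{for each block.} \tag{22}$$

*Step 4: the vector $q$.* Fix a rational $\varepsilon>0$ such that $\varepsilon'=(K+2)\varepsilon$ satisfies $(k+1)G\varepsilon'\le\theta$. Let $\bar x$ equal $2$ at all live block nodes except node $k$ of each second block, and $0$ elsewhere. Put $q_v=-b_v$ at terminals and $q_i=0$ at nodes that are not live. At live block nodes let $q_i$ be a rational number within $\varepsilon$ of $-(M\bar x)_i$. A fixed truncation of $f$ suffices for this, so the construction takes polynomial time.

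Let $x'$ solve this instance. At a node that is not live, $(Mx'+q)_i\ge x'_i$, so $x'_i\le\varepsilon$. Let $x$ be $x'$ with these elements set to zero, and put $\delta=x-\bar x$. Define $w_i=(M\delta)_i$ at live block nodes and $w_v=(Mx)_v-b_v$ at terminals. Then

$$|\min(x_i,w_i)|\le\varepsilon'\qquad\text{at every live node.} \tag{23}$$

At a terminal $w_v\ge x_v-1$, so $0\le x_v\le2$. Put $\kappa=3\theta\|\delta\|+\theta$.

*Step 5: one block.* Fix a block, let $u$ be the node at which its entering link starts, and denote restriction to the block by a hat. We claim that for any real $s$,

$$\hat{\bar x}+s\eta\ge0\quad\Longrightarrow\quad\|\hat\delta-s\eta\|\le|\delta_u-s|+\kappa . \tag{24}$$

Put $y=\hat\delta-s\eta$, which vanishes outside $\alpha$. By Step 3 and (20), for $i\in\alpha$,

$$w_i=(Ty)_i+c_i,\qquad c_i=(e_0)_i\,\frac{\delta_u-s}{G}+(E\delta)_i .$$

By (22), $\sum_{i\in\alpha}|c_i|\le(|\delta_u-s|+3\theta\|\delta\|)/G$.

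The hypothesis of (24) says that $\min(x_i-y_i,0)=0$. Hence $\min(x_i,w_i)$ lies between $y_i$ and $w_i$, and equals $(1-d_i)y_i+d_iw_i$ for some $d_i\in[0,1]$. Put $d_i=0$ outside $\alpha$ and $D=\operatorname{diag}(d_i)$. By (23), the absolute values of the elements of $(I+D(T-I))y$ add up to at most $(k+1)\varepsilon'+\sum|c_i|$. By Lemma 4, applied to the nilpotent matrix $tJ$, and by (19), every element of $(I+D(T-I))^{-1}$ is at most $G$ in absolute value. This proves (24).

*Step 6: conclusion.* Consider the path that replaces an arc $u\to v$. For its first block take $s=x_u=\delta_u\in[0,2]$ in (24). This gives $\|\hat\delta-x_u\eta\|\le\kappa$, so the value of $\delta$ at node $k$ is within $\kappa$ of $\sigma x_u$.

For the second block take $s=\sigma x_u$. The hypothesis of (24) holds at node $k$ because $s\eta_k=x_u\ge0$, and at the other live nodes because $|s|\le2$. So $\|\hat\delta-\sigma x_u\eta\|\le2\kappa$. In particular, the value of $x$ at node $k$ of the second block is within $2\kappa$ of $x_u$.

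These estimates cover all blocks, and so $\|\delta\|\le2+2\kappa$. Hence $\kappa\le7\theta+6\theta\kappa$, which gives $\kappa\le8\theta$ and $\|x\|\le5$.

Finally, at a terminal $v$ we have $\min(x_v,w_v)=x_v-(x_v-w_v)_+$. By Step 3 and (21), $x_v-w_v$ differs from $b_v-\sum_{u\to v}x_u$ by at most $20\kappa+55\theta$. With (23),

$$\Big|\,x_v-\Big(b_v-\sum_{u\to v}x_u\Big)_+\Big|\le\theta+160\theta+55\theta<0.01 .$$

The values at the terminals therefore satisfy (12). $\square$

**Remark 3** Some hypothesis on $f$ is needed in part (b). For $f=1-z$ we have $\mu=1$ but $\lambda=\infty$, so a linear program solves every feasible instance. We do not determine the complexity at $r=\mu$ in general, nor above $\mu$ for series that are not entire or have coefficients of both signs.

## 4. EXTENSIONS AND SPECIAL CASES

**Corollary 1** If all $a_k\ge0$, then $\lambda\le\mu$.

**Proof** Let $X\in N(\lambda)$ and $0\le s\le1$. Then $f(sX)e>0$, so by Theorem 1 and Lemma 3 no principal minor of $f(sX)$ vanishes. The minors equal $1$ at $s=0$, so they are positive at $s=1$. Now apply Theorem 2. $\square$

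Theorems 1 to 3 all apply to the functions in the following table.

**TABLE 1**

| Matrix $M$ of (1) | $h(z)$ | Linear programming bound $\lambda$ | Uniqueness and complexity bound $\mu$ | $B(z)$ |
|---|---|---|---|---|
| $I+X$ | $z$ | $1$ | $1$ | $1/(1-z)$ |
| $e^X$ | $z$ | $1$ | $\pi/2$ | $\sec z+\tan z$ |
| $\cosh X$ | $z^2/2$ | $\sqrt2$ | $\pi/2$ | $\sec z$ |
| $I+\sinh X$ | $\sinh z$ | $\log(1+\sqrt2)$ | $\log(1+\sqrt2)$ | $1/(1-\sinh z)$ |
| $(I+X)^2$ | $2z$ | $1/2$ | $4^{-1/5}$ | see (25) |

**Theorem 4** The entries of Table 1 are correct.

**Proof** With $h$ as listed, the series $g=1-f\cdot(1-h)$ is, in the order of the rows,

$$z^2,\qquad\sum_{k\ge2}\frac{k-1}{k!}z^k,\qquad\sum_{k\ge2}\frac{k(2k-1)-1}{(2k)!}z^{2k},\qquad\sinh^2z,\qquad3z^2+2z^3 .$$

In each case (4) holds, and $\lambda$ is the positive root of $h(t)=1$. It remains to find $\beta_k$.

(a) For $1+z$ and $1+\sinh z$, only odd steps contribute to (8). All nonzero terms then have the sign $(-1)^k$, and the maximum is attained at $\alpha=\{0,\dots,k\}$. This gives $B=1/(2-f)$.

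(b) For $e^z$, the product in (8) multiplied by $k!$ counts the permutations of $k$ letters whose descents all lie in $\{i_1,\dots,i_{l-1}\}$. By inclusion and exclusion, $k!\,|\gamma(\alpha)|$ is the number of permutations with descent set exactly $\alpha\setminus\{0,k\}$. Niven [15] and de Bruijn [3] proved that this number is largest for the alternating descent sets. The exponential generating function of the alternating permutations is $\sec z+\tan z$ [1], and its radius of convergence is $\pi/2$.

(c) For $\cosh z$, only even steps contribute. So $\beta_k=0$ for odd $k$. For even $k$, $\gamma(\alpha)$ is the number obtained for $e^z$ from the even members of $\alpha$. The set of all even numbers up to $k$ gives an alternating descent set, so $B$ is the even part of $\sec z+\tan z$.

(d) For $(1+z)^2$, $a_j$ is the number of strictly increasing words of length $j$ in the letters $0,1$. As in (b), $|\gamma(\alpha)|$ counts the binary words of length $k$ whose ascents are exactly at the positions outside $\alpha$.

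These positions cut the word into nonincreasing runs of lengths $l_1,\dots,l_n$. Every run but the last must end in $0$, and every run but the first must begin with $1$. Hence $|\gamma(\alpha)|=k+1$ if $n=1$, and otherwise

$$|\gamma(\alpha)|=l_1\,l_n\prod_{1<i<n}(l_i-1). \tag{25}$$

For positive integers $l$ we have $l-1\le4^{l/5}$, with equality at $l=5$. So $\beta_k\le(k+1)^2\,4^{k/5}$ and $\beta_{5n}\ge4^n$, which gives $\mu=4^{-1/5}$. $\square$

**Corollary 2** If $X\ge0$ and $\rho(X)<\pi/2$, then (1) with $M=e^X$ has a unique solution for every $q$, and

$$|x(q)-x(q')|\le(\sec X+\tan X)\,|q-q'| .$$

For rational $r$, the problem $\mathrm{LCP}(e^z,r)$ is solvable in polynomial time if $r<\pi/2$, and is PPAD-complete if $r>\pi/2$.

**Remark 4** The P-matrix property in Corollary 2 can also be obtained from von Neumann's inequality. Indeed, $X$ is diagonally similar to a matrix of Euclidean norm less than $\pi/2$, and $\operatorname{Re}e^z>0$ for $|z|<\pi/2$. Such an argument does not reach $\mu$ in general. For $(1+z)^2$ it stops at $1/\sqrt2\approx0.707$, whereas $\mu\approx0.758$; see Example 3.

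## 5. NUMERICAL EXAMPLES

**Example 1** Let $X=0.9\,C_2$, so that

$$M=I+\sinh X=\begin{pmatrix}1&s\\ s&1\end{pmatrix},\qquad s=\sinh0.9\approx1.0265 .$$

By Lemma 3 a cost vector would be positive and satisfy $p_0>sp_1$ and $p_1>sp_0$, which is impossible. For instance, take $p=e$ and $q=(-1,0)^T$. The solution of (2) is $x=(0,1/s)^T$, with $w=(0,1/s)^T$, and it does not solve (1). Thus the case $I+\sinh X$ of [11, Theorem 4(g)] is not valid under the assumption $\rho(X)<1$. The correct bound is $\log(1+\sqrt2)\approx0.881$.

**Example 2** Let $M=e^{tC_4}$. Then $M_{00}+M_{02}=\cosh t$ and $M_{00}-M_{02}=\cos t$. The principal minor on $\{0,2\}$ is $\cosh t\cos t$, so uniqueness is lost at $t=\pi/2$ already in order four.

**Example 3** Let $X=\frac34C_3$, so that

$$M=(I+X)^2=\begin{pmatrix}1&9/16&3/2\\ 3/2&1&9/16\\ 9/16&3/2&1\end{pmatrix}.$$

Here $\lambda<\rho(X)<\mu$, so $M$ is a P-matrix and (16) converges for every $q$.

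There is no cost vector, since Lemma 3 would require $p_j>\frac32p_{j+1}>0$ for all $j$ modulo $3$. Nor can $M$ be made positive semidefinite by positive diagonal scaling. If $DM$ were positive semidefinite, averaging over cyclic shifts would show that $M$ is too. But $x^TMx=-1/16$ for $x=(1,-1,0)^T$.

For $q=-e$, the projected Jacobi iteration $x\mapsto(-q-(M-I)x)_+$ started at $0$ alternates between $e$ and $0$. The iteration (16) gives

$$x^{(k)}=\Big[\frac{16}{49}+\Big(\frac{33}{49}-\frac{5k}{21}\Big)\Big(-\frac34\Big)^k\Big]e,$$

which converges to the solution $x=\frac{16}{49}e$.
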